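\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\size}{\mathrm{size}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Minimal Trees in the Plane Do Not Have\\ Percolation-like Scaling Exponent 2}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scatter $n$ independent uniform points in a cube of volume $n$ in $\RR^d$, $d\ge 2$, and look for the largest tree on a subset of them whose average edge-length is at most $\ell$. Let $\delta(\ell)$ be the lower limit, as $n\to\infty$, of its expected size divided by $n$. This function becomes positive at a critical value $\ell_*$. In the mean field model Aldous predicted growth of order $(\ell-\ell_*)^2$, and he proposed studying the corresponding Euclidean exponent. We prove that
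$\delta(\ell)\ge c\,(\ell-\ell_*)^{\beta_d}$ just above $\ell_*$, for some non-explicit $\beta_d<2(d-1)$. So in the plane the quadratic law is false, and the scaling exponent, if there is one, is strictly less than $2$. Concentration of measure alone does not get below $2(d-1)$. The extra power comes from a dichotomy at the critical value: either distant points can be joined cheaply, or near-optimal trees are crooked on a positive fraction of scales.
\end{abstract}

\section{Introduction}
\subsection{Trees}
Fix $d\ge2$ and take $n$ independent uniform points in the cube $Q_n=[0,n^{1/d}]^d$. For a tree $\bt$ whose vertices are some of these points, write
\begin{eqnarray*}
\size(\bt)&=&\mbox{number of edges of }\bt\\
D(\bt)&=&\mbox{sum of their Euclidean lengths}\\
A(\bt)&=&D(\bt)/\size(\bt).
\end{eqnarray*}
If every point must be used, the minimizer of $A(\bt)$ is the minimum spanning tree (MST). If only a proportion $\delta$ must be used, the tree can seek out places where the points happen to be close together. The benefit is measured by
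\[
\eps_n(\delta)=E\min\{A(\bt):\ \size(\bt)\ge\delta n\}.
\]
Aldous \cite{A05} studied the limit of this function in the mean field model, where the edge-lengths are independent. His numerical solution of cavity equations indicated that it approaches its value at $0+$ like $\delta^{1/2}$. Our result concerns the Euclidean model.

\begin{theorem}\label{T1}
For each $d\ge2$ there are constants $0<\ell_*<\infty$, $C<\infty$ and
\[ \alpha_d>\frac{1}{2(d-1)} \]
such that, for $0<\delta<1$,
\[
\ell_*\ \le\ \liminf_n\eps_n(\delta)\ \le\ \limsup_n\eps_n(\delta)\ \le\ \ell_*+C\delta^{\alpha_d}.
\]
\end{theorem}

In particular $\alpha_2>1/2$, so the approach in the plane is polynomially faster than $\delta^{1/2}$.

\subsection{The percolation function}
The inverse function is the analog of the percolation probability, with the average edge-length playing the role of the maximum edge-length. Put
\[
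\delta_n(\ell)=E\max\{n^{-1}\size(\bt):\ A(\bt)\le\ell\},\qquad
\delta(\ell)=\liminf_n\delta_n(\ell),
\]
where an empty maximum is $0$. In this form the result is a lower bound.

\begin{theorem}\label{T2}
Let $\ell_*$ and $\alpha_d$ be as in Theorem \ref{T1}, and let $\beta_d=1/\alpha_d<2(d-1)$. Then $\delta_n(\ell)\to0$ for $\ell<\ell_*$, and there is $c>0$ such that
\[
\delta(\ell)\ge c\,(\ell-\ell_*)^{\beta_d},\qquad \ell_*<\ell\le\ell_*+1 .
\]
\end{theorem}

So the transition has finite order in every dimension. For $d=2$, a law $\delta(\ell)=(\ell-\ell_*)^{\beta+o(1)}$ can hold only with $\beta<2$. We do not prove that such a law holds.

\subsection{The wider picture}
Two kinds of exponent are compared in \cite{A05}. The \emph{spanning} exponent of Aldous and Percus \cite{AP03} describes the extra length needed to move a given distance away from the optimal solution. The \emph{percolative} exponent is the $\beta$ above. The mean field numerics gave $2$ for both exponents in the case of trees, and $3$ for both in the case of paths. Simulations suggested that the spanning exponents keep their values in $\RR^d$. These coincidences were offered as evidence for universality classes of optimization problems, and the Euclidean percolative exponents were left for future study.

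Aldous, Bordenave and Lelarge \cite{ABL08} then proved that the spanning exponent of the Euclidean MST is indeed $2$. Theorem \ref{T2} therefore shows that the two tree exponents do not coincide in the plane.

Most rigorous work on the percolative side concerns the mean field model, starting with \cite{A98}. For paths, the critical window is studied by Ding \cite{D13} and by A\"{\i}d\'ekon and Hu \cite{AH25}. Ding and Goswami \cite{DG15} showed that the density of the longest path at distance $\eta$ above the critical value is $\exp(-\Theta(\eta^{-1/2}))$, which disproves the mean field exponent $3$. Thus a power-law lower bound is not automatic for problems of this type.

For Euclidean paths, Aldous and Krikun \cite{AK06} constructed the limit function, and their Open Problem 1 asks for its exponent or for bounds on it. The closest work on trees that we know concerns a lattice analog, greedy lattice animals with scores of both signs. Dembo, Gandolfi and Kesten \cite{DGK01} and Hammond \cite{H06} showed that above the threshold the best animal in a box fills a positive fraction of it, and Hammond bounded the best weight at the threshold. We know of no published bound on the Euclidean tree exponent.

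\subsection{Methodology}
Pay a reward $\ell_*$ for each vertex and charge for length, so that the best very large trees just break even. The argument has four steps.
\begin{itemize}
\item Cut such a tree into pieces of diameter about $R$, with $N$ vertices each on average. By concentration of measure, comparable pieces can be found in prescribed positions at a loss of about $N^{1/2}$ each. Tiling space with them gives density at least of order $R^{1-d}$ and average edge-length about $\ell_*+N^{-1/2}$. The obvious estimate $N\ge cR$ leads only to the exponent $2(d-1)$.
\item Let $a(R)$ be the mean net cost of joining two given points at distance $R$. If $a(R)\le R^{1/3}$, we can tile with these connections instead, and we gain a power of $R$.
\item Otherwise $a(r)/r^{1/4}$ sets a record at a positive fraction of the dyadic scales $r\le R$. At a record scale, crossing a prescribed thin tube almost always costs at least $a(r)/4$. If it did not, the best of many parallel tubes would give a connection cheaper than $a(r)$.
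\item Hence straight pieces lose money at record scales. The gain of the remaining pieces is also controlled by $a(r)$, so a tree that breaks even has a positive proportion of bent pieces. Multiplying over scales gives $N\ge cR^{1+\gamma}$, and we again gain a power of $R$.
\end{itemize}

Several ingredients have precedents. Square-root rates obtained from concentration are familiar in first passage percolation \cite{Al97}. In that subject parallel tubes are compared by Chatterjee \cite{C13}, and record scales are used by Basu, Sidoravicius and Sly \cite{BSS23}. The principle that bending on many scales forces dimension above $1$ appears in Bishop and Jones \cite{BJ97} and Aizenman and Burchard \cite{AB99}. Hammond \cite{H06} bounds critical gains by concatenating profitable animals, and Lemma \ref{Lrare} adapts a counting argument for greedy lattice animals \cite{CGGK93,M02}.

\section{The Poisson model and its critical value}
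Until the last step of the proof we work with a rate $1$ Poisson process $\PP$ on $\RR^d$. Write $z=(z_1,z^\perp)\in\RR\times\RR^{d-1}$, write $e_1,e_2$ for the first two coordinate vectors, and write $B(s)$ for the closed ball of radius $s$ about the origin. Constants depend only on $d$ unless we say otherwise. The abbreviation w.h.p.\ means ``with probability tending to $1$ as $n\to\infty$, all other parameters being fixed''.

We use three standard tools.

\smallskip\noindent
{\bf (a) The BK inequality} \cite{vdB96}. Let $\mathcal V_1,\dots,\mathcal V_j$ be measurable families of finite subsets of a bounded region. The probability that $\PP$ contains pairwise disjoint sets $V_i\in\mathcal V_i$, $1\le i\le j$, is at most $\prod_iP(\PP\mbox{ contains some }V\in\mathcal V_i)$. (Our families are countable unions of semi-algebraic sets, so they are measurable.)

\smallskip\noindent
{\bf (b) Talagrand's inequality} \cite[section 4.1]{T95}. Let $\EE,\FF$ be events in a finite product of probability spaces, and let $t>0$ satisfy $P(\EE)P(\FF)>e^{-t^2/4}$. Then there is $\chi\in\EE$ such that, for any non-negative weights $(v_i)$, some $\chi'\in\FF$ has
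\[ \sum_{i:\,\chi_i\ne\chi'_i}v_i\le t\Big(\sum_iv_i^2\Big)^{1/2}. \]

\smallskip\noindent
{\bf (c) Geometry of the MST} \cite{S97}. The degrees of a Euclidean MST are bounded by a constant $\Delta$. The MST of any $n$ points of $Q_n$ has length $O(n)$.

\subsection{The critical value}
A \emph{large tree} is a tree with vertices in $\PP\cap Q_n$ and size at least $n^{1/2}$. Define
\begin{equation}\label{defl}
\ell_*=\inf\Big\{\ell:\ \limsup_nP(\mbox{some large tree has }A(\bt)\le\ell)>0\Big\}.
\end{equation}
We check that $\ell_*>0$. Walking around a tree with $k$ vertices and $A(\bt)\le\ell$ gives a path of length at most $2\ell k$ through these $k$ points. For any $t>0$, the mean number of such paths starting in $Q_n$ is at most $ne^{2t\ell k}(\int e^{-t|z|}dz)^{k-1}$. Choose $t$ to make the integral $e^{-2}$, and take $\ell=1/(2t)$. The bound becomes $ne^{2-k}$, whose sum over $k\ge n^{1/2}$ tends to $0$.

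\subsection{Connectors}
Let $x,y\in\RR^d$ and let $U$ be a bounded region. A \emph{connector} from $x$ to $y$ in $U$ is one of the following:
\begin{itemize}
\item the bare segment $xy$;
\item a tree on a non-empty subset of $\PP\cap U$, together with two \emph{legs}, which are segments joining $x$ and $y$ respectively to vertices of the tree. A leg may have length zero.
\end{itemize}
Write $N$ for the number of vertices of the tree (zero for the bare segment) and $D$ for the total length including the legs. Always $D\ge|x-y|$. For $\lambda>0$ define
\[
T_\lambda(x,y;U)=\min\{D-\lambda N:\ \mbox{connectors from $x$ to $y$ in $U$}\}\ \le\ |x-y|.
\]
Connectors from $x$ to $y$ and from $y$ to $z$ with disjoint vertex sets can be concatenated, by replacing the two segments that meet at $y$ with a single segment. So
\begin{equation}\label{tri}
T_\lambda(x,z;U\cup U')\le T_\lambda(x,y;U)+T_\lambda(y,z;U')\quad\mbox{for disjoint }U,U'.
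\end{equation}
The \emph{end faces} of an axis-parallel box are its two faces perpendicular to $e_1$.

\begin{lemma}\label{Ltile}
Let $K$ be an axis-parallel box, and let $x,y$ lie on its opposite end faces. Suppose a measurable rule chooses a connector from $x$ to $y$ in $K$ as a function of $\PP\cap K$, with $EN>0$ and $ED<\infty$. If $\delta<EN/\mathrm{vol}(K)$ and $\ell>ED/EN$, then w.h.p.\ some tree with vertices in $\PP\cap Q_n$ has $\size(\bt)\ge\delta n$ and $A(\bt)\le\ell$.
\end{lemma}

\begin{proof}
Reflect $K$ repeatedly in its end faces to form a row of boxes. The images of $x$ and $y$ match up between consecutive boxes. Fill $Q_n$, apart from a boundary layer of bounded thickness, with a grid of $O(n^{1-1/d})$ translates of one such row. Apply the correspondingly reflected rule in every box, and concatenate along each row.

Order the rows so that consecutive rows are adjacent, and traverse them in alternating directions. Passing from one row to the next needs a bare segment of bounded length, which adds $o(n)$ in all. Finally delete the two legs. There are $(1+o(1))n/\mathrm{vol}(K)$ boxes and their pairs $(N,D)$ are i.i.d., so the law of large numbers gives the result.
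\end{proof}

Using one point of a unit cube whenever there is one, we see that $\ell_*<\infty$. From now on \emph{an omitted subscript $\lambda$ means $\lambda=\ell_*$}. For $K,x,y$ as in the lemma and $U\subset K$,
\begin{equation}\label{noprofit}
E\,T(x,y;U)\ge0 .
\end{equation}
Indeed, otherwise the optimal connector would have $ED<\ell_*EN$, and Lemma \ref{Ltile} would contradict (\ref{defl}).

\subsection{Gains}
The \emph{gain} of a tree with $N$ vertices and length $D$ is $g_\lambda=\lambda N-D$. Let $G_\lambda(s)$ be the largest gain of a tree with vertices in $\PP\cap B(s)$. We allow the empty tree, so $G_\lambda(s)\ge0$.

\begin{lemma}\label{Lsplit}
Suppose $h>0$ and $P(G_\lambda(s)\ge h)\le1/2$. Put $H=\lambda+\Delta h$. Then $P(G_\lambda(s)\ge jH)\le2^{-j}$ for $j=1,2,\dots$.
\end{lemma}

\begin{proof}
An optimal tree is the MST of its vertex set, so its degrees are at most $\Delta$. Suppose its gain is at least $jH$. Root it, and let $\bt_v$ consist of $v$ and its descendants. Choose $v$ with $g_\lambda(\bt_v)\ge h$ such that no child of $v$ has this property. Then $g_\lambda(\bt_v)\le H$. Removing $\bt_v$ and the edge above it leaves a tree of gain at least $(j-1)H$. Repeating, we find $j$ vertex-disjoint trees in $B(s)$, each of gain at least $h$. Now apply (a).
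\end{proof}

\section{The cost of connection at the critical value}
The \emph{diamond} $\Diamond(0,re_1)$ is the set $\{z:\ |z^\perp|<\min(z_1,r-z_1)\}$, and $\Diamond(x,y)$ is defined for general $x\ne y$ by a rigid motion. It lies in the ball with diameter $xy$. Its half-angle is $\pi/4$, so
\begin{equation}\label{slab}
\Diamond(x,y)\subset\{z:\ x_1<z_1<y_1\}\quad\mbox{whenever }|y^\perp-x^\perp|\le y_1-x_1 .
\end{equation}
Abbreviate $T(x,y)=T(x,y;\Diamond(x,y))$. By Euclidean invariance we can define
\[ a(r)=E\,[T(x,y)^+]\quad\mbox{for }|x-y|=r . \]
From the bare segment and from (\ref{tri}),
\begin{equation}\label{subadd}
a(r)\le r,\qquad a(r+s)\le a(r)+a(s).
\end{equation}

\subsection{Free ends and fixed ends}
Fix $l\ge0$ and $w>0$, and write $Z[s,t]=\{z:\ s\le z_1\le t,\ |z^\perp|\le w\}$. We compare two costs of crossing a tube. The first has free ends:
\[
Y(l,w)=\min\big\{T(u,v;Z[u_1,v_1]):\ u\in Z[-w,w],\ v\in Z[l-w,l+w],\ u_1\le v_1\big\}.
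\]
The second has the fixed ends $x=-2we_1$ and $y=(l+2w)e_1$:
\[
X(l,w)=T(x,y;W),\qquad W=\{z:\ x_1<z_1<y_1,\ |z^\perp|<4w\}.
\]

\begin{lemma}\label{Lattach}
Suppose $\mu>0$ and $a(s)\le\mu$ for all $s\le4w$. Then for every real $t$,
\[ P\big(X(l,w)\le t+4\mu\big)\ge\tfrac14P\big(Y(l,w)\le t\big). \]
\end{lemma}

\begin{proof}
We fix one end at a time. On the event $\{Y(l,w)\le t\}$, consider the admissible pairs $(u,v)$ with $T(u,v;Z[u_1,v_1])\le t$. They form a non-empty compact set, because each of the finitely many possible vertex sets imposes closed conditions. Choose such a pair with $v$ lexicographically least. Then $v_1$ is a stopping time for the filtration generated by $\PP\cap\{z_1\le s\}$, $s\in\RR$, and $v$ is known at that time. By the strong Markov property, the points of $\PP$ in $\{z_1>v_1\}$ are conditionally a Poisson process.

By (\ref{slab}), and since $|y-v|<4w$, the diamond $\Diamond(v,y)$ lies in $W\cap\{z_1>v_1\}$. Markov's inequality shows that $T(v,y)\le2\mu$ with conditional probability at least $1/2$. So by (\ref{tri}), with probability at least $\frac12P(Y(l,w)\le t)$,
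\begin{equation}\label{half}
\mbox{some }u\in Z[-w,w]\mbox{ has }\ T(u,y;W\cap\{z_1\ge u_1\})\le t+2\mu .
\end{equation}
Now start afresh from the event (\ref{half}), and reveal $\PP$ from right to left. Choose the lexicographically greatest $u$ satisfying (\ref{half}). The same reasoning shows that $\Diamond(x,u)\subset W\cap\{z_1<u_1\}$, and that $T(x,u)\le2\mu$ with conditional probability at least $1/2$. Apply (\ref{tri}) again.
\end{proof}

\subsection{Record scales}
Put $b_j=\max(1,a(2^j))$ for $j\ge0$. By (\ref{subadd}), $b_0=1$ and $b_{j+1}\le2b_j$. Call $r=2^j$ a \emph{record scale} if $j\ge1$ and
\[ 2^{-j/4}b_j\ge2^{-i/4}b_i\quad\mbox{for all }0\le i\le j. \]
When a record scale $r=2^j$ is under discussion we write $b=b_j$. Then $b\ge r^{1/4}>1$, so $b=a(r)$. Moreover
\begin{equation}\label{reg}
a(s)\le8b\,(s/r)^{1/4}\quad(s\le r),\qquad\qquad a(s)\le9b\,s/r\quad(s\ge r).
\end{equation}
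For the first bound, write $s$ as its fractional part plus a sum of distinct powers of $2$. By (\ref{subadd}),
\[ a(s)\le s^{1/4}+\sum_{1\le2^i\le s}b\,(2^i/r)^{1/4}\le\Big(1+\frac1{1-2^{-1/4}}\Big)b\,(s/r)^{1/4}. \]
The second bound follows because $a(s)\le\lfloor s/r\rfloor b+8b$.

The next two lemmas say that, at a record scale, $b$ controls both the gain of arbitrary trees and the cost of thin tubes.

\begin{lemma}\label{Lexp}
There is a constant $C_1\ge1$ such that, for every record scale $r$ and every $s\ge r$,
\[ E\exp\Big(\frac{r\,G(s)}{C_1b\,s}\Big)\le2 . \]
\end{lemma}

\begin{proof}
Use Lemma \ref{Lattach} with $l=0$, $w=s$ and $\mu=36bs/r$, as (\ref{reg}) permits. Write $X=X(0,s)$. Here $W\supset\Diamond(x,y)$, so $EX^+\le a(4s)\le\mu$. By (\ref{noprofit}) we also have $EX^-\le\mu$, and hence $P(X\le-8\mu)\le1/8$.

Taking $u$ and $v$ to be the leftmost and rightmost vertices of an optimal tree (or $u=v$ if it is empty) shows that $Y(0,s)\le-G(s)$. So
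\[ P(G(s)\ge12\mu)\le4P(X\le-8\mu)\le1/2 . \]
With $H=\ell_*+12\Delta\mu$, Lemma \ref{Lsplit} gives $Ee^{G(s)/(2H)}\le\sum_{j\ge0}e^{(j+1)/2}2^{-j}<10$. By Jensen's inequality $Ee^{G(s)/(8H)}\le2$. Finally $8H\le C_1bs/r$ for a suitable $C_1$, because $bs/r\ge1$.
\end{proof}

\begin{lemma}\label{Lthin}
For every $0<p<1$ there is $0<\omega<2^{-40}$ with the following property. Let $r$ be any record scale, and put $\rho=2^{-29}r$, $w=\omega r$ and $l=r-4\rho-4w$. Then
\[ P\big(Y(l,w)\le b/4\big)\le p . \]
\end{lemma}

\begin{proof}
Let $I=\lfloor\rho/(16w)\rfloor=\lfloor2^{-33}/\omega\rfloor$. For $0\le i\le I$ consider the route through the six points
\[
0,\quad\rho e_1,\quad 2\rho e_1+8iwe_2,\quad(r-2\rho)e_1+8iwe_2,\quad(r-\rho)e_1,\quad re_1 .
\]
For the middle step use the open cylinder $W_i$ of radius $4w$ around that step. For each of the four outer steps, which have length at most $2\rho$, use its diamond. By (\ref{slab}) these five regions lie in five disjoint slabs, and the slabs do not depend on $i$. All five regions lie in $\Diamond(0,re_1)$. This is clear for the first and last, and the other three lie in $\{\rho<z_1<r-\rho,\ |z^\perp|<\rho\}$.

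The $W_i$ are disjoint, so the costs $X_i$ of the middle steps are independent copies of $X(l,w)$. Choose the route with the smallest $X_i$, breaking ties by index. This choice is independent of the points in the four outer slabs. By (\ref{tri}) and (\ref{reg}),
\begin{equation}\label{best}
b=a(r)\le4\cdot8b\,(2\rho/r)^{1/4}+E\min_iX_i^+=\frac b4+E\min_iX_i^+ .
\end{equation}

Divide the axis of $W_0$ into at most $2/\omega$ segments of length at most $w$. Using their diamonds gives the crude bound $EX_0^+\le16b/\omega$. Now suppose $P(Y(l,w)\le b/4)>p$, and put $t=b/4+32b(4\omega)^{1/4}$. Lemma \ref{Lattach}, with $\mu=8b(4\omega)^{1/4}$, gives $P(X_i\le t)\ge p/4$. Since
\[ \min_iX_i^+\le t+X_0^+\,1_{(X_1>t,\dots,X_I>t)}, \]
inequality (\ref{best}) implies
\[ 1\le\frac12+32(4\omega)^{1/4}+\frac{16}{\omega}\Big(1-\frac p4\Big)^{I}. \]
This is false when $\omega$ is small enough in terms of $p$ alone.
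\end{proof}

For the rest of the paper we fix $p=(128C_1)^{-2}$ and the corresponding $\omega$.

\section{The shape of near-critical trees}
\subsection{Pieces}
We now regard a tree as a continuum made up of its edges, ignoring accidental crossings in $\RR^d$. Distances and diameters remain Euclidean. We shall cut trees at interior points of edges, which leads to the following definition. A \emph{piece} is a finite tree with straight edges whose vertices are distinct points of $\PP$, except that some leaves, called \emph{loose ends}, may be arbitrary points. Its gain is $g_\lambda=\lambda N-D$, where $N$ does not count loose ends. Three facts are immediate.
\begin{itemize}
\item Cutting a piece at an interior point of an edge gives two pieces. They share no point of $\PP$ as a vertex, and their gains add up to the original gain.
\item A piece contained in $B(s)$ has gain at most $G_\lambda(s)$, as we see by deleting the edges to loose ends.
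\item If a piece $\bp$ lies in $U$ and $u,v$ are two of its vertices, loose or not, then $T(u,v;U)\le-g(\bp)$.
\end{itemize}

An \emph{$L$-decomposition} of a tree is a result of such cutting in which every piece has diameter at most $3L$, and at most one has diameter less than $L$. We always write $m$ for the number of pieces. Under adjacency at cut points, the pieces themselves form a tree.

An \emph{arc} is the path in the tree between two of its points, and its \emph{chord} is the Euclidean distance between those points. Arcs are \emph{non-overlapping} if any two share at most one point. We measure the length of $\bt$ at resolution $s$ by
\[ \Lambda_s(\bt)=\sup\sum_i(\mbox{chord of the $i$th arc}-s), \]
where the supremum is over finite, possibly empty, families of non-overlapping arcs. This is non-increasing in $s$, and $\Lambda_s(\bt)\le D(\bt)$.

\begin{lemma}\label{Ldec}
Every tree $\bt$ has an $L$-decomposition. Every $L$-decomposition satisfies
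\[ \Lambda_{L/2}(\bt)\ge(m-1)L/2,\qquad\Lambda_{3L}(\bt)\le\sum_{\bp}\diam(\bp). \]
\end{lemma}

\begin{proof}
Root the tree, and let $f(z)$ be the diameter of the part consisting of the point $z$ and its descendants. If the whole diameter exceeds $2L$, choose a vertex $v$ with $f(v)>2L$ all of whose children have $f\le2L$. One of the downward branches at $v$, starting with an edge $vv'$ say, has diameter greater than $L$. As $z$ moves along this edge from $v'$ toward $v$, $f(z)$ varies continuously from a value at most $2L$ to a limit greater than $L$. So some interior point has $L\le f(z)\le3L$. Cut there, and repeat on the part containing the root. Each step removes length at least $L$, so the process ends.

The first inequality follows by taking a diametral arc in each piece of diameter at least $L$.

For the second, root the tree of pieces. The pieces in which a given arc has positive length form a path in that tree, and one of them is nearest to the root. For each of the others, the arc has in its interior the cut point between that piece and its parent. Charge these other pieces to the arc. The chord is then at most $3L$ plus the sum of the diameters of the charged pieces. Cut points are interior to edges, so no piece is charged to two non-overlapping arcs.
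\end{proof}

\subsection{Rare pieces}
W.h.p.\ no unit lattice cube meeting $Q_n$ contains more than $\log n$ points of $\PP$. So for fixed $L$, w.h.p.\ every $L$-decomposition of every large tree has
\begin{equation}\label{many}
m\ge n^{1/3}.
\end{equation}
The next lemma says that a large tree cannot collect many unlikely pieces. It will matter that the hypothesis depends only polynomially on $\zeta$.

\begin{lemma}\label{Lrare}
There is a constant $0<c_0<1$ with the following property. Fix $L\ge1$ and $0<\zeta\le1$. Let $\phi$ be a measurable translation-invariant function of pieces, with values in $\{0,1,2,\dots\}$, such that
\[ P(\mbox{some piece in $B(4L)$ has }\phi\ge i)\le(c_0\zeta^d)^i,\qquad i\ge1. \]
Then w.h.p.\ every $L$-decomposition of every large tree has $\sum_{\bp}\phi(\bp)\le\zeta m$.
\end{lemma}

\begin{proof}
Give each piece a \emph{center} in the lattice $Ld^{-1/2}\ZZ^d$, such that the piece lies within distance $4L$ of it. Centers of adjacent pieces are within $8L$ of each other, so their $\ell^1$ distance in lattice units is at most $8d$.

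Suppose $\sum\phi(\bp)>\zeta m$, and let $j=\lceil\zeta m\rceil$. Go through the tree of pieces in depth-first order, and make a list of length $j$ in which each piece $\bp$ appears at most $\phi(\bp)$ times, consecutively. The \emph{pattern} of the list is its sequence of $j$ centers, together with its division into blocks that come from a single piece.

We count patterns. There are $O(n)$ choices for the first center and at most $2^j$ divisions into blocks. A depth-first tour uses each adjacency twice, so the increments of the centers have total $\ell^1$ norm at most $16dm\le16dj/\zeta$. The number of such sequences of increments is at most
\[ e^{16dj}\Big(\sum_{i\in\ZZ}e^{-\zeta|i|}\Big)^{dj}\le(3e^{16}/\zeta)^{dj}. \]
Different blocks come from pieces using disjoint subsets of $\PP$. So by (a), a given pattern occurs with probability at most $(c_0\zeta^d)^j$. Take $c_0=\frac14(3e^{16})^{-d}$. Then the total probability for a given $j$ is $O(n2^{-j})$. By (\ref{many}) we need only sum over $j\ge\zeta n^{1/3}$, and this sum tends to $0$.
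\end{proof}

For example, take $\zeta=1$ and $\phi=\lfloor N/M_L\rfloor$, with $M_L$ a large constant depending on $L$. The hypothesis holds by the Poisson tail bound. So w.h.p.\ every $L$-decomposition of every large tree has
\begin{equation}\label{mass}
\size(\bt)\le2M_L\,m .
\end{equation}

\subsection{Straight pieces}
Let $r$ be a record scale, let $w$ and $l$ be as in Lemma \ref{Lthin}, and let $k\ge4$ be an integer. Put
\[ L=kr,\qquad\sigma=\frac{w^2}{25L}. \]
Note that $\sigma\le w/25$ and $r/2\le l\le r$. Call a piece $\bp$ \emph{straight} if the chords of any three non-overlapping arcs in it sum to at most $\diam(\bp)+\sigma$. Here an arc may be a single point. Otherwise call the piece \emph{bent}.

\begin{lemma}\label{Lstraight}
The probability that $B(4L)$ contains a straight piece $\bp$ with $L\le\diam(\bp)\le3L$ and $g(\bp)>-kb/32$ tends to $0$ as $k\to\infty$, uniformly over record scales $r$.
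\end{lemma}

\begin{proof}
We first show that such a piece crosses a long row of thin tubes. Let $x,y\in\bp$ realize the diameter, and call the arc between them the \emph{spine}. Choose $x^*,y^*\in\sigma d^{-1/2}\ZZ^d$ within $\sigma$ of $x,y$. Use orthonormal coordinates with origin $x^*$ in which $y^*$ is on the positive first axis.

For $z\in\bp$, let $z^\circ$ be the point where the path from $z$ to the spine meets the spine. Straightness gives
\[ |x-z^\circ|+|z^\circ-y|+|z^\circ-z|\le|x-y|+\sigma. \]
So $|z-z^\circ|\le\sigma$ and $|x-z|+|z-y|\le|x-y|+2\sigma$. The latter inequality puts $z$ within $(3L\sigma+\sigma^2)^{1/2}\le2w/5$ of the line $xy$. Since $|x-y|$ is the diameter, $z$ projects into the segment $xy$, and this segment is within $\sigma$ of the first axis. Hence
\begin{equation}\label{geo1}
|z-z^\circ|\le\sigma,\qquad|z^\perp|\le w\qquad\mbox{for all }z\in\bp.
\end{equation}
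Next suppose $z$ precedes $z'$ on the spine. They divide it into three arcs, whose chords sum to at least $y_1-x_1+2(z_1-z'_1)$. Since $y_1-x_1\ge|x-y|-4\sigma$, straightness gives
\begin{equation}\label{geo2}
z_1-z'_1\le3\sigma .
\end{equation}

Let $\nu=\lfloor|y^*-x^*|/l\rfloor-1$, so that $\nu\ge k-2\ge k/2$. For each $1\le i\le\nu$, cut the spine at an interior point of an edge whose first coordinate is within $\sigma$ of $il$. By (\ref{geo2}) the cuts occur in order, and they divide $\bp$ into pieces $\bp_1,\dots,\bp_{\nu+1}$. For $i\le\nu$, (\ref{geo1}) and (\ref{geo2}) show that the leftmost and rightmost vertices of $\bp_i$ have first coordinates within $5\sigma\le w$ of $(i-1)l$ and $il$ respectively. They also show that $\bp_{\nu+1}$ lies within $3r$ of $y^*$. Therefore
\begin{equation}\label{sumY}
g(\bp)\le-\sum_{i=1}^{\nu}Y_i+G',
\end{equation}
where $Y_i$ is the copy of $Y(l,w)$ shifted by $(i-1)l$ along the axis, and $G'$ is the copy of $G(3r)$ centered at $y^*$. The right side depends on $\bp$ only through $(x^*,y^*)$.

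Now fix $(x^*,y^*)$ and put $\xi_i=(b/4-Y_i)^+$. By Lemma \ref{Lthin}, $P(\xi_i>0)\le p$. The $i$th tube fits in a ball of radius $r$, so $-Y_i$ is bounded above by a copy of $G(r)$. Lemma \ref{Lexp} gives $Ee^{\xi_i/(C_1b)}\le2e^{1/4}<4$. By the Cauchy--Schwarz inequality,
\[ Ee^{\xi_i/(2C_1b)}\le1+2\sqrt p\le e^{1/(64C_1)}. \]
The $\xi_i$ with $i$ odd depend on disjoint tubes, so
\[ P\Big(\sum_{i\ \mathrm{odd}}\xi_i\ge\frac{\nu b}{16}\Big)\le\exp\Big(\frac{\nu}{64C_1}-\frac{\nu}{32C_1}\Big)=e^{-\nu/(64C_1)}. \]
The same holds for even $i$. Also $P(G'\ge\nu b/16)\le2e^{-\nu/(48C_1)}$ by Lemma \ref{Lexp}. So outside an event of probability at most $4e^{-k/(128C_1)}$, the right side of (\ref{sumY}) is at most
\[ -\frac{\nu b}4+\frac{3\nu b}{16}\le-\frac{kb}{32}. \]
The number of pairs $(x^*,y^*)$ is $O((L/\sigma)^{2d})$, and $L/\sigma=25k^2/\omega^2$. This count is polynomial in $k$ and does not involve $r$, so a union bound finishes the proof.
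\end{proof}

\subsection{Each record scale adds length}
\begin{proposition}\label{Pbend}
There are constants $C_2\ge2$ and $\theta>0$ with the following property. For every record scale $r$ there is $\eta_r>0$ such that, w.h.p., every large tree with $A(\bt)\le\ell_*+\eta_r$ satisfies
\[ \Lambda_{r/C_2}(\bt)\ge(1+\theta)\,\Lambda_{C_2r}(\bt). \]
\end{proposition}

\begin{proof}
Put $M=4C_1\log(2/(c_0\zeta^d))$, and fix $0<\zeta\le1/12$ so small that $4M\zeta\le1/128$. Then fix $k$ so large that the probability in Lemma \ref{Lstraight} is at most $c_0\zeta^d$. These choices do not depend on $r$.

We apply Lemma \ref{Lrare}, with $L=kr$, to two functions. The first, $\phi_1$, is the indicator that a piece is of the kind described in Lemma \ref{Lstraight}. The second is $\phi_2=\lfloor g^+/(Mkb)\rfloor$. It satisfies the hypothesis because, by Lemma \ref{Lexp},
\[ P\big(G(4L)\ge iMkb\big)\le2e^{-iM/(4C_1)}\le(c_0\zeta^d)^i . \]
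So w.h.p.\ every $L$-decomposition of every large tree satisfies (\ref{mass}) and
\[ \sum\phi_1\le\zeta m,\qquad\sum\phi_2\le\zeta m,\qquad1\le\zeta m . \]
Work on this event. Put $\eta_r=1/(256M_L)$, and take an $L$-decomposition of a large tree with $A(\bt)\le\ell_*+\eta_r$.

We claim that more than $\zeta m$ pieces are bent. Suppose not. Call a piece exceptional if it is bent, or has $\phi_1=1$, or has diameter less than $L$. There are at most $3\zeta m$ exceptional pieces. Since $g\le Mkb(1+\phi_2)$, their total gain is at most $4\zeta Mkb\,m$. Every other piece has gain at most $-kb/32$. So
\[ g(\bt)\le kb\,m\Big(4M\zeta-\frac{1-3\zeta}{32}\Big)\le-\frac m{64}. \]
But (\ref{mass}) gives $g(\bt)\ge-\eta_r\size(\bt)\ge-m/128$. This contradiction proves the claim.

In each bent piece choose three arcs showing that it is bent, and in each other piece choose a diametral arc. Put $S=\sum\diam(\bp)\le3Lm$ and $s=\sigma\zeta/6$. Then
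\[ \Lambda_s(\bt)\ge S+\sigma\zeta m-3sm\ge\Big(1+\frac{\sigma\zeta}{6L}\Big)S\ge\Big(1+\frac{\sigma\zeta}{6L}\Big)\Lambda_{3L}(\bt), \]
where the last step is Lemma \ref{Ldec}. The ratios $s/r$, $L/r$ and $\sigma/L$ do not depend on $r$, and the result follows.
\end{proof}

\section{Building dense trees}
Let $R$ be a positive integer and $0<\eta\le1$. Say that $(R,\eta)$ is \emph{achievable} if there are a box $K=[s,s']\times[-4R,4R]^{d-1}$, with $s<s'$, and points $x,y$ on its opposite end faces, such that
\[ E\,T_{\ell_*+\eta}(x,y;K)<0 . \]

\subsection{The concentration step}
\begin{lemma}\label{Lconc}
The following holds for all sufficiently large integers $R$ and all $0<\eta\le1$. Put $h=\eta^{-1}(\log R)^{12}$. If $P(G_{\ell_*+\eta/2}(4R)\ge h)>1/2$, then $(R,\eta)$ is achievable.
\end{lemma}

\begin{proof}
Write $\psi=(\log R)^2$, so that $h=\psi^6/\eta$, and call the unit lattice cubes \emph{cells}. For large $R$, with probability at least $3/4$, no cell in $[-4R,4R]^d$ has more than $\psi$ points. Given a non-empty tree in $B(4R)$, round the coordinates of its leftmost vertex down to get $x$, and those of its rightmost vertex up to get $y$. Almost surely $x_1<y_1$, and the tree lies in $K=[x_1,y_1]\times[-4R,4R]^{d-1}$. There are at most $(8R+1)^{2d}$ pairs $(x,y)$. So for one deterministic pair the event
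\[
\EE=\{T_{\ell_*+\eta/2}(x,y;K)\le-h+2\sqrt d,\mbox{ and no cell of $K$ has more than $\psi$ points}\}
\]
has probability at least $\frac14(8R+1)^{-2d}$. For this pair define
\[
\FF=\{T_{\ell_*+\eta}(x,y;K)>-1,\mbox{ and every point of $K$ is within $\psi$ of }\PP\cap K\}.
\]

We show that $P(\FF)<R^{-2}$. Suppose not. Apply (b) with $t=\psi$, the coordinates being the configurations in the cells of $K$, and let $\chi\in\EE$ be the configuration it provides. The optimal connector in $\chi$, for $\lambda=\ell_*+\eta/2$, consists of two legs and the MST of some non-empty set $V$. Let $N=\#V$, and weight each cell by its number of points of $V$. The squared weights sum to at most $\psi N$. So some $\chi'\in\FF$ contains all but at most $\psi^{3/2}N^{1/2}$ of the points of $V$.

Move each missing vertex to a point of $\chi'$ within distance $\psi$, carrying its edges and legs with it. Each move adds at most $(\Delta+2)\psi$ to the length, and reduces the number of distinct vertices by at most one. The resulting graph is connected, and passing to a spanning tree gives a connector in $\chi'$. So in $\chi'$, for a constant $C_3$,
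\[
T_{\ell_*+\eta}(x,y;K)\le-h+2\sqrt d-\frac{\eta N}2+C_3\psi^{5/2}N^{1/2}\le-\frac{\psi^6}{\eta}+2\sqrt d+\frac{C_3^2\psi^5}{2\eta}.
\]
For large $R$ this is at most $-1$, which contradicts $\chi'\in\FF$.

For each cell of $K$, moving in one of the directions $\pm e_2$ we find at least $\psi/2$ cells of $K$ that lie wholly within distance $\psi$ of every point of the given cell. So the second condition in $\FF$ fails with probability at most $(8R)^de^{-\psi/2}\le R^{-2}$. Hence $T_{\ell_*+\eta}(x,y;K)\le-1$ with probability at least $1-2R^{-2}$. This variable never exceeds $|x-y|\le8\sqrt d\,R$, so its mean is negative for large $R$.
\end{proof}

\subsection{The dichotomy}
\begin{proposition}\label{Pmain}
There is $\kappa>0$ such that $(R,R^{-1/2-\kappa})$ is achievable for $R=2^J$ and all sufficiently large $J$.
\end{proposition}

\begin{proof}
With the constants of Proposition \ref{Pbend}, put
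\[ q=\lceil2\log_2C_2\rceil,\qquad\gamma=\frac{\log_2(1+\theta)}{10q},\qquad\kappa=\min\Big(\frac\gamma3,\frac17\Big),\qquad\eta=R^{-1/2-\kappa}. \]

\emph{Case 1: $a(R)\le R^{1/3}$.} The connector attaining $T(0,Re_1)$ has $D\ge R$ and $ED-\ell_*EN\le R^{1/3}$. So $EN\ge R/(2\ell_*)$ for large $R$, and
\[ ED-(\ell_*+\eta)EN\le R^{1/3}-\frac{R^{1/2-\kappa}}{2\ell_*}<0 . \]
Thus $(R,\eta)$ is achievable, with $K=[0,R]\times[-4R,4R]^{d-1}$.

\emph{Case 2: $a(R)>R^{1/3}$.} The running maximum of $2^{-j/4}b_j$ starts at $1$ and exceeds $2^{J/12}$ at $j=J$. It increases only at record scales, and then by a factor of at most $2^{3/4}$. So there are at least $J/9$ record scales $r\le R$. Discard the boundedly many with $C_2r>R/2$, and keep every $q$th of the rest. For large $J$ this leaves at least $J/(10q)$ record scales, and their intervals $(r/C_2,C_2r)$ are disjoint subsets of $(0,R/2)$.

Let $\eta'>0$ be the minimum of $\eta/4$ and the finitely many corresponding numbers $\eta_r$. By Proposition \ref{Pbend} and the monotonicity of $\Lambda_s$, w.h.p.\ every large tree with $A(\bt)\le\ell_*+\eta'$ has $D(\bt)\ge R^\gamma\Lambda_{R/2}(\bt)$. By Lemma \ref{Ldec} and (\ref{many}), any $R$-decomposition of such a tree then satisfies
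\[ D(\bt)\ge\tfrac14R^{1+\gamma}m . \]
Put $\lambda=\ell_*+\eta/2$. Since $\lambda-A(\bt)\ge\eta/4$ and $A(\bt)\le\ell_*+1$, it follows that
\begin{equation}\label{glow}
g_\lambda(\bt)\ge\frac\eta4\,\size(\bt)\ge\frac{\eta R^{1+\gamma}}{16(\ell_*+1)}\,m .
\end{equation}

Suppose $(R,\eta)$ is not achievable. Lemmas \ref{Lconc} and \ref{Lsplit} give $P(G_\lambda(4R)\ge jH)\le2^{-j}$ for all $j\ge1$, where $H=\lambda+\Delta\eta^{-1}(\log R)^{12}$. Fix an integer $j_0$ with $2^{-j_0}\le c_0$, and apply Lemma \ref{Lrare} with $L=R$, $\zeta=1$ and $\phi=\lfloor g_\lambda^+/(j_0H)\rfloor$. We find that w.h.p.\ every $R$-decomposition of every large tree satisfies
\begin{equation}\label{gup}
g_\lambda(\bt)\le2j_0H\,m .
\end{equation}
By (\ref{defl}), along some sequence $n\to\infty$ there is a large tree with $A(\bt)\le\ell_*+\eta'$ with probability bounded away from $0$. So (\ref{glow}) and (\ref{gup}) hold together for some tree in some realization. Comparing them gives
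\[ R^{\gamma-2\kappa}=\eta^2R^{1+\gamma}\le C_4(\log R)^{12} \]
for a constant $C_4$. Since $\gamma>2\kappa$, this is false for large $R$.
\end{proof}

\subsection{Proof of Theorems \ref{T1} and \ref{T2}}
Let $R=2^J$ be large and $\eta=R^{-1/2-\kappa}$, and take the box $K=[s,s']\times[-4R,4R]^{d-1}$ given by Proposition \ref{Pmain}. Its optimal connector has $s'-s\le ED<(\ell_*+\eta)EN$. So
\[ \frac{ED}{EN}<\ell_*+\eta,\qquad\frac{EN}{\mathrm{vol}(K)}>c_1R^{1-d},\quad\mbox{where }c_1=\frac{8^{1-d}}{\ell_*+1}. \]
By Lemma \ref{Ltile}, w.h.p.\ some tree with vertices in $\PP\cap Q_n$ has
\begin{equation}\label{final}
\size(\bt)\ge c_1R^{1-d}\,n,\qquad A(\bt)\le\ell_*+R^{-1/2-\kappa}.
\end{equation}
On the other hand, by (\ref{defl}), for each $\ell<\ell_*$ w.h.p.\ no large tree has $A(\bt)\le\ell$.

Both statements carry over to $n$ uniform points. Indeed, the existence of a tree with given bounds on size and average edge-length is an increasing property of the point set. The probabilities that $\#(\PP\cap Q_n)\le n$ and that $\#(\PP\cap Q_n)\ge n$ both tend to $1/2$. So if an increasing property has limiting probability $0$ or $1$ in the Poisson model, it has the same limit in the uniform model.

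The second statement gives $\liminf_n\eps_n(\delta)\ge\ell_*$, and also $\delta_n(\ell)\to0$ for $\ell<\ell_*$. Now put
\[ \alpha_d=\frac{1/2+\kappa}{d-1}. \]
For small $\delta$, use (\ref{final}) with the largest $R=2^J$ such that $c_1R^{1-d}\ge\delta$. By (c), the minimum in the definition of $\eps_n(\delta)$ is bounded by a constant once $n-1\ge\delta n$. So the exceptional event is negligible, and $\limsup_n\eps_n(\delta)\le\ell_*+C\delta^{\alpha_d}$. The same deterministic bound covers the remaining values of $\delta$ after enlarging $C$. This proves Theorem \ref{T1}.

For small $\ell-\ell_*>0$, use (\ref{final}) with the smallest $R=2^J$ such that $R^{-1/2-\kappa}\le\ell-\ell_*$. This gives $\delta(\ell)\ge c(\ell-\ell_*)^{1/\alpha_d}$. By monotonicity the bound extends to $\ell\le\ell_*+1$ after reducing $c$. This proves Theorem \ref{T2}. \qed

\section{Final remarks}
\subsection{The size of the improvement}
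The value of $\kappa$ produced by the proof is extremely small, and we have not tried to optimize it. The theorems show on which side of $2$ a planar exponent must lie, but they do not suggest its value. We have given no upper bound on $\delta(\ell)$ for $\ell>\ell_*$.

\subsection{Trees confined to a tube}
Proposition \ref{Pmain} has a consequence that takes the same form in every dimension. Use a single row in the proof of Lemma \ref{Ltile}. Then, for large $R=2^J$, the tube $\RR\times[-4R,4R]^{d-1}$ almost surely contains arbitrarily large trees on points of $\PP$ with $A(\bt)\le\ell_*+R^{-1/2-\kappa}$. So confinement to width of order $R$ raises the critical value by polynomially less than $R^{-1/2}$.

\subsection{Scope of the argument}
We used rotation invariance in Lemmas \ref{Lattach}, \ref{Lthin} and \ref{Lstraight}, where diamonds and tubes point in many directions. So the proof does not apply as it stands to lattice animals.

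We also used the fact that a tree can be extended from its leftmost and rightmost vertices. A path can be extended only from its ends, which may be buried deep inside it, and for this reason we have no version of Lemma \ref{Lexp} for paths.

Finally, the mean field computation in \cite{A05} was carried out for connected edge-sets and transferred to trees on the grounds that cycles are negligible near the critical value. Short cycles are plentiful in $\RR^d$, so connected edge-sets pose a separate problem there, which our theorems do not address.

\end{document}
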